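# Exact Contracts Through Simulation: A Sharp Query Threshold for Persuading a Strategic Receiver with Private Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

What can a sender gain by simulating a receiver who expects to be simulated? We study Bayesian Persuasion in which the sender commits to a policy for privately querying an exact copy of the receiver. The receiver knows this policy but cannot tell a query from the real message. She chooses a randomized response rule to maximize her real payoff, breaking ties in the sender's favor. No policy can beat the best binding contract, under which she reports her type and hands over her action.

We show that finitely many queries reproduce every such contract exactly, and we determine how many. If the receiver has $A$ actions and only her belief is private, then $(\frac12+o(1))A\log_2A$ queries, chosen after seeing the state, always suffice. The bound does not depend on the payoffs or on the numbers of types and states. It is optimal in the worst case, including the constant $\frac12$. If utilities also depend on the type, the worst-case number of queries for $T\ge A$ types is $\Theta(A\log A+\log T/\log A)$. Our main tool is a sampling procedure that makes every response rule exactly equivalent to a lottery between obeying and ignoring the sender.

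## 1 Introduction

In Bayesian Persuasion (BP) [KG11], a sender (he) influences a receiver (she) by controlling what she learns about a state. He faces two limits: he may not know her type, and he cannot make her follow his advice. Harris, Immorlica, Lucier and Slivkins [HILS23] address the first with a *simulation oracle*, which predicts her response to a message. Their oracle is myopic: it best-responds to each query in isolation. In their Section 6, the sender commits to a state-dependent querying policy, and one query serves three types in a binary game.

This commitment raises a question that their model leaves aside. A receiver who knows the querying policy also knows that her copy's answers determine what she will be told. Myopic answers need no longer be in her interest. What is simulation worth in equilibrium, and how many queries does it take to collect that value?

**Motivation.** Simulation is most accurate when the receiver is a software agent that the sender can run. That is also when the receiver can be designed with simulation in mind. If a platform tries its offers on a copy of a shopping agent, the agent's developer can program it to feign skepticism. The developer can also randomize its behavior, so that passing a test does not guarantee good behavior later.

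**Our model.** The sender announces a policy that observes the state, privately makes at most $K$ queries, and sends a real message. The receiver, knowing her type, then chooses a randomized map from messages to actions. This one map answers both the queries and the real message, with independent randomness on each call. Only the real action affects payoffs, and ties favor the sender.

The benchmark is a *contract*: a menu of state-contingent actions from which the receiver makes a binding choice, unless she prefers to act without information.

**Our results.** Every implementable outcome is a contract (Proposition 3.1). Our main result is an exact converse with an asymptotically optimal budget.

> **Main Theorem.** Suppose that utilities are known, the receiver's belief is private, and she has $A$ actions. Every contract is implemented exactly by a policy with $\frac12A\log_2A+O(A\sqrt{\log A})$ non-adaptive, state-dependent queries. In some instances, attaining the value of the best contract requires at least $\lfloor A/2\rfloor\log_2(A/2)$ queries, even adaptive ones.

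This is proved as Theorems 4.2 and 5.1. The value of simulation therefore stops growing at a budget that depends only on $A$, even when that budget is far too small to identify the type. With $O(A\log A)$ queries, an optimal policy comes from one linear program and runs in expected polynomial time (Corollary 4.3). With $o(A)$ queries, the sender may get only a vanishing fraction of the contract value (Proposition 5.3).

When both players' utilities may depend on the type, an additional $O(\log T/\log A)$ queries suffice, and this dependence on $T$ is unavoidable (Theorems 6.1 and 6.2). The construction extends to several receivers, where it implements every coarse correlated equilibrium exactly.

These results concern a strategic receiver and an exact, indistinguishable copy. They do not give bounds for the myopic oracle of [HILS23].

### 1.1 Related Work

**Persuasion of an unknown receiver.** We take the oracle, the private-belief setting and commitment to state-dependent queries from [HILS23]. Other work learns about receivers from repeated best responses [LL24, VT26], or asks for a type report while leaving the action to the receiver [KMZL17, CMG22]. In *ex ante* persuasion [CCG20], as in coarse correlated equilibrium [MV78], receivers are assumed to commit to following advice. Hubáček and Park [HP14] obtain such commitment by cryptographically blinding the game. We obtain it from black-box queries.

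**Simulating strategic agents.** The closest work is by Chen, Ghersengorin and Petersen [CGP24]. In a delegation problem with imperfect recall [PR97], they show that tests indistinguishable from deployment can screen and discipline an agent, and do so arbitrarily well as the number of tests grows. We owe this use of simulation to them. Our contribution is exact implementation of all contracts with a finite, payoff-independent budget, together with a matching lower bound. In [KOC23, KSHC24], a simulator observes the other player's pure or mixed strategy and best-responds. In program equilibrium [Ten04], players read each other's code. Our sender sees only sampled actions.

**Exact sampling and local testing.** Algorithm 1 is a Bernoulli factory in the sense of [KO94]. Such factories were used for exact incentive compatibility in [DHKN17], and determinantal identities appear in the factories of [NPS21]. Our averaging step is Rao–Blackwellization. Algorithm 2 uses the long code [BGS98], linearity testing and self-correction [BLR93], and the not-all-equal test [Kal02]. Combining these two tests is standard [O'D14, Chapter 7].

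## 2 Model and Preliminaries

**Instances.** There are finite sets of states $\Omega$, actions $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, and types $\mathcal T$, with $T=|\mathcal T|$. The type $\tau$ is drawn from a full-support prior $\mathcal P$, and the state is drawn from her belief $\mathbf p_\tau$. Utilities are $u_S(\omega,\tau,a)$ and $u_R(\omega,\tau,a)$. An instance has *private beliefs* if neither utility depends on $\tau$, and we then omit that argument. This is the setting of [HILS23].

**Definition 2.1 (Policies and Response Rules).** A *$K$-query policy* consists of a finite message set $\mathcal M$ and a randomized procedure. The procedure observes $\omega$, submits at most $K$ messages to the oracle, and outputs a real message. It is *non-adaptive* if all queries are chosen before any answer is seen. A *response rule* is a map $f:\mathcal M\to\Delta(\mathcal A)$.

A message includes everything that the receiver sees at the time of acting. Some messages may be used only as queries, and she knows which ones.

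> **Protocol: Persuasion of a Strategic, Simulated Receiver**
> 1. The sender announces a $K$-query policy.
> 2. The receiver learns $\tau$ and chooses a response rule $f$.
> 3. The sender observes $\omega\sim\mathbf p_\tau$ and queries privately. Each query $m$ returns an independent draw from $f(\cdot\mid m)$.
> 4. The sender sends a real message $m$. The real action is a fresh draw from $f(\cdot\mid m)$.

*Figure 1: Order of play.*

A *plan* is a map $\xi:\Omega\to\Delta(\mathcal A)$. Its utility to type $\tau$ is
$$U_\tau(\xi)=\sum_{\omega,a}\mathbf p_\tau(\omega)\,\xi(a\mid\omega)\,u_R(\omega,\tau,a).$$
We identify an action with the plan that always takes it. Given a policy, each rule $f$ induces a plan $\Phi(f)$, which gives the law of the real action in each state.

**Definition 2.2 (Implementation).** A policy *implements* an outcome $\rho=(\rho_\tau)_{\tau\in\mathcal T}$ if each type has a rule $f_\tau\in\arg\max_f U_\tau(\Phi(f))$ with $\Phi(f_\tau)=\rho_\tau$.

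**Definition 2.3 (Contract).** An outcome $\rho$ is a *contract* if
$$U_\tau(\rho_\tau)\ge U_\tau(\rho_{\tau'})\quad\text{and}\quad U_\tau(\rho_\tau)\ge U_\tau(b)\qquad\text{for all }\tau,\tau'\in\mathcal T,\ b\in\mathcal A. \tag{1}$$
Let $V^*$ be the largest expected sender utility of a contract. A policy *attains* $V^*$ if it implements an outcome with this sender utility.

The value $V^*$ is given by a linear program with $T|\Omega|A$ variables.

Our implementation results and bounds on the sender's utility are unchanged if the receiver may draw one rule at random for all her copies. Indeed, an optimal rule remains optimal, and some rule in an optimal lottery is at least as good for the sender as the lottery.

## 3 What Can Simulation Be Worth?

A receiver can always imitate another type or ignore all messages. This bounds the power of any number of queries.

**Proposition 3.1.** *Every outcome implemented by a policy is a contract.*

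This bound can be lower or higher than the value of simulating a myopic receiver. In the binary setting of [HILS23], the benefit of queries disappears. The next statement is a simple version of the equivalence between mechanisms and experiments in [KMZL17].

**Proposition 3.2.** *Suppose that there are two states and two actions, $u_R(\omega,a)=\mathbb 1\{a=\omega\}$, and every belief has full support. Then every contract is implemented with no queries.*

In other games, a contract lets the sender charge for information.

**Example 3.3.** The actions are $1,\dots,n,+,-$, and the states are $c_1,\dots,c_n,r_+,r_-$. In state $r_\pm$, the receiver earns $1$ for the matching action $\pm$. In state $c_i$, action $i$ gives the receiver $-1$ and the sender $1$. All other payoffs are zero. There are $n$ equally likely types. Type $i$ puts probability $\frac12$ on $c_i$ and $\frac14$ on each of $r_\pm$.

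For type $i$, action $i$ is strictly dominated by a fair coin between $+$ and $-$. A sender facing a myopic receiver thus earns zero, even if he knows her type. Now consider the plan that matches in $r_\pm$ and mixes equally between $i$ and $+$ in each $c_i$. It gives every type $\frac14$, as does her best constant action. Offering it to all types is therefore a contract, and $V^*\ge\frac14$.

## 4 Implementing Every Contract

The natural approach is to test for obedience and withhold information after a failure. However, a receiver who randomizes can pass any finite test with positive probability and then misuse the advice. If the contract leaves her no surplus, even a tiny gain of this kind breaks the equilibrium. We will cancel that gain exactly.

### 4.1 Enforcing an Action

Let the messages be the actions themselves. Call $f$ *obedient* if $f(m\mid m)=1$ for all $m\in\mathcal A$. The sender has a *target* action that he wants taken.

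**Theorem 4.1 (Obey or Ignore).** *Algorithm 1 makes $\kappa(A)=\frac12A\log_2A+O(A\sqrt{\log A})$ fixed queries. For every response rule $f$ there are nonnegative numbers $\lambda,\beta_1,\dots,\beta_A$, depending only on $f$ and summing to $1$, such that*
$$\Pr[\text{real action}=b\mid\text{target}=a]=\lambda\,\mathbb 1\{a=b\}+\beta_b\qquad\text{for all }a,b. \tag{2}$$
*The obedient rule has $\lambda=1$. A variant with at most $2A\log_2A+8A$ queries has the same guarantee and runs in expected time polynomial in $A$.*

Thus every rule amounts to obeying with probability $\lambda$ and otherwise acting without information. The procedure uses no knowledge of payoffs or beliefs.

For intuition, take $A=2$ and let $x=f(1\mid1)$ and $y=f(1\mid2)$. Query both messages. If the answers differ, send the message whose answer was the target, and otherwise send message $1$. Changing the target from $2$ to $1$ raises the probability of action $1$ by
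$$\big(x(1-y)-y(1-x)\big)(x-y)=(x-y)^2.$$
This is (2), with $\lambda$ equal to a squared determinant.

In general, let $F_{mb}=f(b\mid m)$. Since $\operatorname{adj}(F)F=\det(F)I$, we would like to choose messages according to a multiple of $\operatorname{adj}(F)$. This matrix is unknown and has negative entries. We construct an unbiased estimate and add the same vector to each of its rows to make it stochastic.

**The estimate.** Let $s=2j$ and $k>s$. Query each message $k$ times and record the answers in an $A\times k$ table $Y$. An answer other than $m$ in row $m$ is a *violation*. Column $i$ is *round* $i$. We identify it with the $0/1$ matrix $G_i$ whose row $m$ marks the answer to $m$. A round is *clean* if $G_i=I$. It is *even* or *odd* if $G_i$ is a permutation matrix of that parity. Define two statistics.

- Let $\hat\lambda=1$ if rounds $1,\dots,s$ are all even or all odd. Let $\hat\lambda=-2$ if the first $j$ are even and the next $j$ are odd. Otherwise let $\hat\lambda=0$.
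- If rounds $2,\dots,s$ consist of $i\ge0$ odd rounds followed by $s-1-i$ even rounds, let $\hat\mu=1$ for $i<j$ and $\hat\mu=-1$ for $i\ge j$. Otherwise let $\hat\mu=0$.

With $R(G)=\operatorname{adj}(G)-\det(G)I$, set
$$Z(Y)=\big(\hat\lambda I+\hat\mu R(G_1)\big)\cdot\mathbb 1\{\text{rounds }s+1,\dots,k\text{ are clean}\}.$$

**The cost of an estimate.** For a matrix $X$ whose rows all have the same sum $\ell$, define
$$q_m(X)=\max\{0,\max_a(-X_{am})\},\qquad c(X)=\ell+\sum_m q_m(X).$$
Then $X+\mathbf 1q(X)^\top$ is nonnegative and has row sums $c(X)$.

> **Algorithm 1: Enforcing a Target Action $a$**
>
> Set $j=\lceil\frac14\log_2(4A)\rceil$, $s=2j$, $t=\lceil\sqrt s\rceil+1$ and $k=s+2t$.
> 1. Collect $Y$, using $\kappa(A):=kA$ queries.
> 2. Compute $X=\mathbb E[Z(Y')\mid Y]$, where $Y'$ is obtained by shuffling each row of $Y$ independently and uniformly.
> 3. Let $v=q(X)+(1-c(X))e_1$. Draw the real message from row $a$ of $X+\mathbf 1v^\top$.

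The main step of the proof (Appendix B.1) shows that $c(X)\le1$ for every table, so that step 3 is well defined. The constant $\frac12$ comes from an inequality for random maps: the probabilities of an even round and of an odd round have product at most $\frac1{16}$.

### 4.2 Serving Any Number of Types

Reading a type report takes $\log T/\log A$ queries. The sender does not need the whole report, however. He needs only one action drawn from $\rho_\tau(\cdot\mid\omega)$.

Add a message for each $x\in\{\pm1\}^{\mathcal T}$, called a *question*. Read an answer $a$ as the sign $\chi(a)$, where $\chi(1)=1$ and $\chi(a)=-1$ otherwise. The *honest* rule of type $\tau$ is obedient on $\mathcal A$ and answers $x$ with sign $x_\tau$. Encode the actions by distinct strings in $\{\pm1\}^L$, where $L=\lceil\log_2A\rceil$. Products of questions are coordinatewise.

> **Algorithm 2: Implementing a Contract $\rho$ in State $\omega$**
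> 1. Run $9A$ independent tests. A fair coin selects one of the following for each test.
>    - Ask $x,y,xy$, for independent uniform $x,y$. Fail if the three signs have product $-1$.
>    - Ask $x,y,z$, where the triples $(x_\tau,y_\tau,z_\tau)$ are independent and uniform over the six nonconstant triples. Fail if the three signs agree.
> 2. Draw $h(\tau)\sim\rho_\tau(\cdot\mid\omega)$ for every $\tau$. Let $w^l_\tau$ be the $l$-th sign in the encoding of $h(\tau)$.
> 3. For each $l\le L$, ask $x$ and $xw^l$ for a fresh uniform $x$, and multiply the two signs.
> 4. If all tests pass and the $L$ products encode an action, make it the target. Otherwise choose a target minimizing $u_R(\omega,\cdot)$.
> 5. Run Algorithm 1 on the target.

**Theorem 4.2.** *In every private-belief instance, Algorithm 2 implements any given contract with at most $\kappa(A)+29A$ non-adaptive queries.*

A receiver who answers inconsistently can distort the decoded action. The proof (Appendix B.2) shows that the tests then fail often enough to offset her entire gain. It also shows that tie-breaking is unnecessary for a *strict* contract, meaning one in which the inequalities (1) are strict except between identical menu plans. In that case every optimal rule of type $\tau$ induces $\rho_\tau$.

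**Corollary 4.3.** *In a private-belief instance with $K\ge\kappa(A)+29A$, the implementable outcomes are exactly the contracts. If $K\ge2A\log_2A+37A$ and the input is rational, an optimal policy can be computed in polynomial time and run in expected polynomial time.*

For the second statement, solve the linear program for $V^*$ and use the efficient variant in Theorem 4.1.

## 5 Lower Bounds on the Query Budget

Suppose that the receiver blurs two actions: whenever she would take one of them, she flips a coin between the two. The sender must catch this with probability about $1-1/A$. Doing so takes about $\log_2A$ answers from that pair, and there are $\lfloor A/2\rfloor$ disjoint pairs. Appendix C makes this argument precise for arbitrary message sets.

**Theorem 5.1.** *For every $A\ge2$, there is a private-belief instance with $\lfloor A/2\rfloor$ types and at most $2A$ states in which every policy attaining $V^*$ has*
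$$K\ge\lfloor A/2\rfloor\log_2(A/2).$$

**Corollary 5.2.** *The least budget that suffices to attain $V^*$ in every private-belief instance with $A$ actions is $(\frac12+o(1))A\log_2A$. This holds for both adaptive and non-adaptive policies.*

Settling for a constant fraction of $V^*$ saves at most a logarithmic factor in the worst case.

**Proposition 5.3.** *In Example 3.3, which has $A=n+2$ actions, every outcome implemented with $K$ queries gives the sender at most $\frac{2K}{A-2}V^*$.*

## 6 Extension: Private Utilities and Many Receivers

Algorithm 2 relies on knowing the receiver's worst action in each state. Algorithm 1 does not, so it applies more widely.

Consider finitely many receivers. Receiver $i$ has $A_i\ge2$ actions and $T_i$ types. There is a common prior on the state and the type profile, and utilities may depend on the state, all types and all actions. Each receiver is simulated separately and gets a private message.

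An outcome $\rho$ maps the state and the reported types to a distribution over assigned action profiles. Call it a *coarse contract* if the following holds when the others report truthfully and take their assigned actions. No type of any receiver gains by making an arbitrary report and then either taking her assigned action or taking a fixed action.

**Theorem 6.1.** *Every coarse contract is the outcome of a Bayes–Nash equilibrium in response rules, under a policy that makes $\kappa(A_i)+\lceil\log T_i/\log A_i\rceil$ fixed queries to receiver $i$. Given the contract, the policy does not depend on the prior or the utilities.*

With one receiver, coarse contracts are the contracts of Definition 2.3, so Proposition 3.1 gives the converse. With several receivers we claim no converse. With one state and one type per receiver, coarse contracts are exactly the coarse correlated equilibria.

The dependence on the number of types cannot be removed.

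**Theorem 6.2.** *For every $A\ge2$ and $n\ge1$, there is a single-receiver instance with $O(n^2)$ types and type-dependent utilities in which every policy attaining $V^*$ satisfies $(2A)^{K+1}\ge\sqrt{n/3}$.*

The proof (Appendix D.2) adds types who profit whenever the induced plan leaves a certain linear space. Deterring them forces a polynomial identity that shallow decision trees cannot satisfy.

By Theorems 5.1, 6.1 and 6.2, the worst-case budget for one receiver with type-dependent utilities and at most $T$ types is $\Theta(A\log A+\log T/\log A)$. This holds as $T\to\infty$, uniformly in $2\le A\le T$.

## 7 Conclusion and Future Work

Against a strategic receiver, enough private queries to an exact copy are equivalent to a binding contract. When only her belief is private, the worst-case budget is $(\frac12+o(1))A\log_2A$, however many types there are.

Several questions remain. Our polynomial-time policy uses about four times this budget, and we do not know whether the loss is necessary. We have not characterized the optimal policy below the threshold, or all implementable outcomes with several receivers. Finally, the cancellation in Theorem 4.1 needs the copy and the real receiver to share one response rule. It would be useful to know what survives when the copy can partly recognize a simulation.

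## A Appendix for Section 3: What Can Simulation Be Worth?

### A.1 Proof of Proposition 3.1

The map $\Phi$ does not depend on the type. Type $\tau$ can therefore obtain $\rho_{\tau'}$ by using $f_{\tau'}$. She can obtain the constant plan $b$ by answering $b$ to every message. Optimality of $f_\tau$ gives (1). ∎

### A.2 Proof of Proposition 3.2

Label the states and actions $0,1$, and identify a plan $\xi$ with the point $(y,x)=(\xi(1\mid0),\xi(1\mid1))$. A type who puts probability $p\in(0,1)$ on state $1$ has utility $px-(1-p)y$, up to a constant.

Let $C$ be the convex hull of $(0,0)$, $(1,1)$ and the contract's plans. By (1), each type's plan maximizes her utility over $C$. It therefore lies on the upper-left boundary $\Gamma$ of $C$. This is a polygonal path from $(0,0)$ to $(1,1)$ whose edge vectors $(y_i,x_i)$ are nonnegative and have decreasing slopes, the first possibly infinite.

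Send message $i$ with probability $y_i$ in state $0$ and $x_i$ in state $1$. A rule $f$ yields the point $\sum_i f(1\mid i)(y_i,x_i)$, so every point of $\Gamma$ is available. One optimal rule takes action $1$ exactly when $px_i>(1-p)y_i$. These edges form an initial segment of $\Gamma$, so the optimum is attained in $C$. Hence each type's contractual plan is optimal. ∎

## B Appendix for Section 4: Implementing Every Contract

### B.1 Proof of Theorem 4.1

For a stochastic matrix $F$, draw a round $G$ with independent rows and $\mathbb EG=F$. Let $P_+(F)$, $P_-(F)$ and $D(F)$ be the probabilities that $G$ is even, odd and clean, respectively.

**Lemma B.1.** *For any $j\ge1$ and $k>s=2j$, we have $\mathbb E[Z(Y)]\,F=\lambda I$, where $\lambda=D^{k-s}(P_+^j-P_-^j)^2$.*

*Proof.* Minors are multilinear in the rows, so $\mathbb E\operatorname{adj}(G)=\operatorname{adj}(F)$ and $\det F=\mathbb E\det G=P_+-P_-$. Since the rounds are independent,
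$$\mathbb E\hat\lambda=(P_+^j-P_-^j)^2,\qquad \mathbb E\hat\mu=(P_+^j-P_-^j)\sum_{i=0}^{j-1}P_-^iP_+^{j-1-i}.$$
Thus $\mathbb E\hat\lambda=\mathbb E\hat\mu\cdot\det F$. The statistic $\hat\mu$ is independent of $G_1$, so
$$\mathbb EZ=D^{k-s}\Big(\mathbb E\hat\lambda\cdot I+\mathbb E\hat\mu\cdot\big(\operatorname{adj}F-\det(F)I\big)\Big)=D^{k-s}\,\mathbb E\hat\mu\cdot\operatorname{adj}F.$$
Multiply by $F$ on the right. ∎

The cost $c$ is convex and positively homogeneous on the linear space of matrices with equal row sums. Also $c(I)=1$ and $c(-I)=A-1$.

**Lemma B.2.** *The rows of $R(G)$ sum to zero. Both $c(R(G))$ and $c(-R(G))$ are at most the number of violations in $G$.*

*Proof.* Since $G\mathbf 1=\mathbf 1$, we have $\operatorname{adj}(G)\mathbf 1=\operatorname{adj}(G)G\mathbf 1=\det(G)\mathbf 1$. This gives the first claim. For the second, consider the rank of $G$.

If $G$ is a permutation matrix, then $R(G)=\pm(G^{-1}-I)$. Its entries lie in $\{0,\pm1\}$, and only the columns of non-fixed points are nonzero.

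If $G$ has rank $A-1$, then exactly two rows $m,m'$ coincide and exactly one column $a$ vanishes. The left and right kernels are spanned by $e_m-e_{m'}$ and $e_a$. Every minor of $G$ lies in $\{0,\pm1\}$, so $R(G)=\operatorname{adj}(G)=\pm e_a(e_m-e_{m'})^\top$. The cost is $1$ for either sign, and $G$ has at least one violation.

If the rank is smaller, then $R(G)=0$. ∎

**Lemma B.3.** *Every stochastic matrix satisfies $P_+P_-\le\frac1{16}$.*

*Proof.* Fix all rows but one. The pair $(P_+,P_-)$ is linear in the remaining row. It ranges over a polygon in the nonnegative quadrant whose vertices come from point masses. The product has a maximizer on an edge or at a vertex of this polygon. Replacing rows one at a time, we may therefore assume that each row has at most two nonzero entries.

Form a multigraph with a vertex for each column and an edge for each row, joining the columns in that row's support. A row with one nonzero entry is a loop. A permutation of positive probability assigns edges bijectively to vertices, each edge to one of its endpoints. If no such assignment exists, we are done.

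Otherwise each component has as many edges as vertices, and so has exactly one cycle. Removing leaves shows that the assignment is forced off the cycles. It is also forced on loops. A cycle of length at least two has two assignments, with probabilities $\prod_i x_i$ and $\prod_i(1-x_i)$ for some $x_i\in[0,1]$. By Cauchy–Schwarz, their square roots sum to at most
$$\sqrt{x_1x_2}+\sqrt{(1-x_1)(1-x_2)}\le1.$$
Multiplying over components gives $\sum_\pi\sqrt{\Pr[G=\pi]}\le1$, where the sum is over permutations. Hence $\sqrt{P_+}+\sqrt{P_-}\le1$, which implies the claim. ∎

**Lemma B.4.** *In Algorithm 1, $c(X)\le1$ for every table $Y$.*

*Proof.* Let $Y$ have $n_m$ violations in row $m$ and $n$ in total. If $n=0$, then $X=I$. Assume $n\ge1$. All probabilities below refer to the shuffle $Y'$.

Put $r=s+t$, so that $k=r+t$. Note that $t\ge2$ and $t^2\ge r$. Define three events:

- $H$: rounds $r+1,\dots,k$ are clean.
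- $B$: rounds $2,\dots,s$ are permutations, and rounds $s+1,\dots,r$ are clean.
- $C$: rounds $1,\dots,j$ are even, and rounds $j+1,\dots,s$ are odd.

The definition of $Z$ and Lemma B.2 give
$$c(Z(Y'))\le\mathbb 1_H\big((n+1)\mathbb 1_B+2(A-1)\mathbb 1_C\big). \tag{3}$$
Moreover,
$$\Pr[H]=\prod_m\binom r{n_m}\Big/\binom k{n_m}\le(1+t/r)^{-n}. \tag{4}$$
If $\Pr[H]=0$, then $X=0$. Otherwise condition on $H$. The first $r$ entries of each row are then a uniform arrangement of a fixed multiset, independently across rows.

*Bounding $B$.* Choose a row with a violation. If its first $r$ entries are all equal, then round $s+1$ is not clean and $B$ is impossible. Otherwise this row has at least $r$ distinct, equally likely arrangements. Given the other rows, at most one of them makes rounds $2,\dots,r$ all permutations. Therefore
$$\Pr[B\mid H]\le1/r. \tag{5}$$

*Bounding $C$.* Reveal the pairs of rounds $(i,j+i)$ in the order $i=1,\dots,j$. Just before a pair is revealed, each row has $N\ge t+2$ unrevealed entries among its first $r$. Let $\phi$ be the stochastic matrix of their empirical distributions. Row $m$ shows the pair of answers $(b,b')$ with probability
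$$\phi_{mb}\,\frac{N\phi_{mb'}-\mathbb 1\{b=b'\}}{N-1}\le\phi_{mb}\,\phi_{mb'}\,(1+1/t)^{\mathbb 1\{b\ne b'\}}.$$
Let $d_i$ count the rows in which the two rounds differ. Let $C_i$ be the event that round $i$ is even and round $j+i$ is odd. Independence across rows and Lemma B.3 give
$$\mathbb E\big[(1+1/t)^{-d_i}\,\mathbb 1_{C_i}\mid H,\text{ earlier pairs}\big]\le P_+(\phi)P_-(\phi)\le\tfrac1{16}.$$
Each difference involves a violation, so $\sum_id_i\le n$. Iterating the conditional expectation yields
$$\Pr[C\mid H]\le16^{-j}(1+1/t)^n. \tag{6}$$

Now combine (3)–(6) with the convexity of $c$. Since $(1+t/r)^n\ge1+nt/r$ and $1/t\le t/r$,
$$c(X)\le\frac{n+1}{r+nt}+\frac{2A}{16^j}\le\frac1t+\frac12\le1.\qquad∎$$

**Correctness.** By Lemma B.4, $v\ge0$ and $X+\mathbf 1v^\top$ is stochastic. Shuffling within rows preserves the law of $Y$, so $\mathbb EX=\mathbb EZ(Y)$. The real action is a fresh draw from $f$. By Lemma B.1, the transition matrix from targets to real actions is
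$$\mathbb E[X+\mathbf 1v^\top]\,F=\lambda I+\mathbf 1\beta^\top,\qquad\text{where }\beta^\top=\mathbb E[v]^\top F\ge0.$$
This proves (2), and the row sums give $\lambda+\sum_b\beta_b=1$. For the obedient rule, $D=P_+=1$ and $P_-=0$, so $\lambda=1$. Finally, $k=\frac12\log_2A+O(\sqrt{\log A})$.

**The efficient variant.** Take $j=\lceil\frac12\log_2(4A)\rceil$, $s=2j$ and $k=2s\le2\log_2A+8$. Let
$$\theta=\prod_m\binom s{n_m}\Big/\binom k{n_m}\le2^{-n}$$
be the probability that a shuffle has its last $s$ rounds clean. If $\theta=0$, set $X=0$. Otherwise draw one shuffle $Y''$ conditioned on this event, and set $X=\theta Z(Y'')$. To draw $Y''$, place $s$ obedient answers last in each row and shuffle the rest.

Since $Z$ vanishes off the conditioning event, we again have $\mathbb EX=\mathbb EZ(Y)$. If $\hat\lambda\ge0$, then $c(X)\le2^{-n}(n+1)\le1$. If $\hat\lambda=-2$, there are $j$ odd rounds, so $n\ge2j$ and
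$$c(X)\le2^{-n}(n+2A-2)\le\frac{2j+2A}{4^j}\le1.$$
The last step uses $4^j\ge4j$ and $4^j\ge4A$. The correctness argument now applies unchanged. The procedure needs only shuffles, determinants and sampling from explicit rational distributions, so it runs in expected polynomial time. ∎

### B.2 Proof of Theorem 4.2

No query depends on an earlier answer, and there are $27A+2L+\kappa(A)\le29A+\kappa(A)$ of them. The honest rule of type $\tau$ passes every test, decodes to $h(\tau)$ and obeys. It therefore induces $\rho_\tau$. It remains to show that no rule $f$ does better.

Subtracting a function of $\omega$ from $u_R$ changes no comparison between plans. We may thus assume that $\min_au_R(\omega,a)=0$ in every state.

Let $g(x)\in[-1,1]$ be the expected sign of the answer to question $x$. Write $g(x)=\sum_{S\subseteq\mathcal T}\hat g(S)\prod_{\sigma\in S}x_\sigma$. Parseval's identity gives $\sum_S\hat g(S)^2\le1$. Choose $\tau'$ maximizing $\hat g(\{\tau'\})^2$, and put
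$$\varepsilon=1-\hat g(\{\tau'\})^2,\qquad W=\sum_{\sigma\in\mathcal T}\hat g(\{\sigma\})^2.$$
These quantities depend only on $f$.

**The tests.** Given the questions, the answers are independent. The first kind of test therefore fails with probability
$$\tfrac12\Big(1-\sum_S\hat g(S)^3\Big)\ge\tfrac12\Big(1-W\sqrt{1-\varepsilon}-(1-W)\Big)\ge\frac{W\varepsilon}4.$$
Three signs $a,b,c$ agree with indicator $(1+ab+bc+ac)/4$. In the second kind of test, any two questions have coordinatewise correlation $-\frac13$. That test fails with probability
$$\tfrac14+\tfrac34\sum_S(-\tfrac13)^{|S|}\hat g(S)^2\ge\frac14-\frac W4-\frac{1-W}{36}=\frac29(1-W).$$
The average of the two bounds is at least $\varepsilon/9$. So all tests pass with some probability $\alpha\le e^{-A\varepsilon}$. This event is independent of the state and of steps 2 and 3.

**The decoding.** Given $h$, the $l$-th product has mean $\sum_S\hat g(S)^2\prod_{\sigma\in S}w^l_\sigma$. Its correlation with $w^l_{\tau'}$ is at least $1-2\varepsilon$, so it differs from $w^l_{\tau'}$ with probability at most $\varepsilon$. Decoding a given action $b\ne h(\tau')$ requires an error at a position where the two encodings differ. Hence each action $b$ is decoded with probability at most $\rho_{\tau'}(b\mid\omega)+\varepsilon$.

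**The payoff.** Let $\xi$ be the plan that describes the target. Utilities are nonnegative and the fallback target has utility zero. Using (1),
$$U_\tau(\xi)\le\alpha\Big(U_\tau(\rho_{\tau'})+\varepsilon\sum_bU_\tau(b)\Big)\le e^{-A\varepsilon}(1+A\varepsilon)\,U_\tau(\rho_\tau)\le U_\tau(\rho_\tau). \tag{7}$$
Algorithm 1 uses fresh queries, so (2) and (1) give
$$U_\tau(\Phi(f))=\lambda U_\tau(\xi)+\sum_b\beta_bU_\tau(b)\le U_\tau(\rho_\tau). \tag{8}$$
Thus the honest rule is optimal.

For a strict contract, $U_\tau(\rho_\tau)>0$. Equality in (8) then forces $\lambda=1$, and equality in (7) forces $\varepsilon=0$, $\alpha=1$ and $\rho_{\tau'}=\rho_\tau$. The decoding is then exact, so $\Phi(f)=\rho_\tau$. ∎

## C Appendix for Section 5: Lower Bounds on the Query Budget

### C.1 Proof of Theorem 5.1

Let $n=\lfloor A/2\rfloor$, and let $B_i=\{2i-1,2i\}$ for $i\le n$. There are *ordinary* states $o_1,\dots,o_A$, with
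$$u_R(o_a,b)=u_S(o_a,b)=\mathbb 1\{a=b\}.$$
There are also *special* states $s_i^+,s_i^-$ for $i\le n$, with
$$u_R(s_i^\pm,b)=-u_S(s_i^\pm,b)=1\pm\big(\mathbb 1\{b=2i-1\}-\mathbb 1\{b=2i\}\big).$$
The $n$ types are equally likely. Type $i$ puts probability $\frac1{2A}$ on each ordinary state and $\frac14$ on each of $s_i^\pm$. Every constant action gives her $\frac12(1+\frac1A)$.

**Optimal contracts.** In a contract, let $x_i\le1$ and $y_i$ be type $i$'s mean utilities conditional on an ordinary and a special state, respectively. By (1), $x_i+y_i\ge1+\frac1A$. The sender's utility from this type is
$$\tfrac12(x_i-y_i)\le\tfrac12\big(1-\tfrac1A\big),$$
with equality only if $x_i=1$ and $y_i=\frac1A$.

A single plan achieves equality for all types. It matches every ordinary state. In each special state, it takes the action of receiver utility $2$ with probability $\frac1{2A}$, and the action of utility $0$ otherwise. Offering this plan to all types is a contract. So under any policy attaining $V^*$, each type matches every ordinary state, and her optimal utility is $\frac12(1+\frac1A)$.

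**Blurring a pair.** Fix such a policy, and let $f$ be type $1$'s rule. Define $f^{(i)}$ by drawing from $f$ and replacing any action in $B_i$ with a uniform element of $B_i$. In the states $s_i^\pm$, this rule earns exactly $1$ in expectation after every message. Type $i$ cannot gain by using it. Therefore $f^{(i)}$ matches a uniform ordinary state with probability at most $1/A$.

Now run the policy against $f$ in a uniform ordinary state, and let $N_i$ count the oracle answers in $B_i$. Since $\sum_iN_i\le K$, some $i$ has $\mathbb EN_i\le K/n$.

We have $f^{(i)}(b\mid m)\ge f(b\mid m)/2$ for $b\in B_i$, and $f^{(i)}(b\mid m)=f(b\mid m)$ otherwise. Each complete transcript, including the real action, is thus at least $2^{-N_i-1}$ times as likely under $f^{(i)}$ as under $f$. Under $f$, the real action matches the state almost surely. By Jensen's inequality,
$$\frac1A\ge\mathbb E\,2^{-N_i-1}\ge2^{-K/n-1}.$$
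Hence $K\ge n\log_2(A/2)$. ∎

### C.2 Proof of Proposition 5.3

Let $f_i$ be type $i$'s rule. Let $x_i$ be its probability of matching a uniform state in $\{r_+,r_-\}$, and let $y_i$ be its probability of action $i$ in state $c_i$. Her utility is $(x_i-y_i)/2$.

Choose $i^*$ maximizing $x_i$. Run the policy against $f_{i^*}$ in a uniform state in $\{r_+,r_-\}$, and let $\pi_i$ be the probability that some oracle answer is $i$. Then $\sum_i\pi_i\le K$.

Type $i$ can use $f_{i^*}$ with action $i$ replaced by $+$. She then never pays, and she matches with probability at least $x_{i^*}-\pi_i$. So $x_i-y_i\ge x_{i^*}-\pi_i$, which gives $y_i\le\pi_i$. The sender earns $\frac1{2n}\sum_iy_i\le\frac K{2n}$, while $V^*\ge\frac14$. ∎

## D Appendix for Section 6: Private Utilities and Many Receivers

### D.1 Proof of Theorem 6.1

Give receiver $i$ a further $\lceil\log T_i/\log A_i\rceil$ messages, and fix a surjection from the strings of answers to these messages onto her types. Query each such message once to obtain a report. Draw a profile of targets from $\rho$, given the state and the reports. Then run Algorithm 1 independently for each receiver. Truthful, obedient rules produce $\rho$.

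Suppose that one type of receiver $i$ deviates to a rule $f$. The others still report truthfully and take their targets. The law of her report depends only on $f$, and not on the state or the others' types. Conditional on the state, types, reports and targets, her real action has the law (2), with $\lambda$ and $\beta$ depending only on $f$.

Her payoff is therefore a convex combination of payoffs from making a report and then taking either her assigned action or a fixed action. None of these exceeds her payoff under the coarse contract. ∎

### D.2 Proof of Theorem 6.2

We use the following result of [ABI86]. There are a set $\Omega$ of size $O(n^2)$ and functions $z_1,\dots,z_n:\Omega\to\{\pm1\}$ that are unbiased and 4-wise independent under the uniform distribution. Let $\mathcal B$ be a basis of the orthogonal complement of $\operatorname{span}\{1,z_1,\dots,z_n\}$ in $\mathbb R^\Omega$.

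All types are equally likely and hold the uniform belief. With $\chi$ as in Section 4.2, they are as follows.

- For each $i\le n$, a *main* type has $u_R=u_S=\chi(a)z_i(\omega)$.
- For each $w\in\mathcal B\cup(-\mathcal B)$, an *opposed* type has $u_R=-u_S=\chi(a)w(\omega)$.

There are $O(n^2)$ types, and every constant action gives each of them zero. So the sender gets at most $1$ from a main type and, by (1), at most $0$ from an opposed type. Both bounds are met by the contract that gives main type $i$ an action of sign $z_i(\omega)$ and gives opposed types a constant action. A policy attaining $V^*$ must therefore meet them as well.

**A polynomial identity.** Fix such a policy, and let $Q_\omega(f)$ be the expected sign of the real action in state $\omega$. This is a polynomial in the variables $f(b\mid m)$ with $b\ge2$. Each opposed type has optimal utility zero, and both $w$ and $-w$ occur. Hence $(Q_\omega(f))_{\omega}$ is orthogonal to $\mathcal B$ for every $f$, and
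$$Q_\omega=L_0+\sum_{i=1}^nz_i(\omega)L_i,\qquad L_0=\mathbb E_\omega Q_\omega,\quad L_i=\mathbb E_\omega[z_i(\omega)Q_\omega]. \tag{9}$$
The set of rules has nonempty interior in these variables, so (9) holds coefficient by coefficient.

**Bounding the coefficients from above.** Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients. This norm is submultiplicative. The expected sign after message $m$ is $1-2\sum_{b\ge2}f(b\mid m)$, which has norm $2A-1$. Also $\sum_b\|f(b\mid m)\|=2A-1$, because $f(1\mid m)=1-\sum_{b\ge2}f(b\mid m)$. Induction on depth bounds the norm for a deterministic $K$-query tree by $(2A-1)^{K+1}$. Averaging over trees gives $\|Q_\omega\|\le(2A)^{K+1}$.

**Bounding them from below.** Main type $i$'s rule $f_i$ has $L_i(f_i)=1$, and all variables lie in $[0,1]$. So $\|L_i\|\ge1$.

For $S=\gamma_0+\sum_i\gamma_iz_i$, 4-wise independence gives $\mathbb ES^4\le3(\mathbb ES^2)^2$. By Hölder's inequality and Cauchy–Schwarz, any nonzero such $S$ satisfies
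$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\Big(\frac{\mathbb ES^2}3\Big)^{1/2}\ge\frac1{\sqrt{3n}}\sum_{i=1}^n|\gamma_i|.$$
Apply this to the coefficient of each monomial in (9) and sum over monomials:
$$(2A)^{K+1}\ge\mathbb E_\omega\|Q_\omega\|\ge\frac1{\sqrt{3n}}\sum_{i=1}^n\|L_i\|\ge\sqrt{n/3}.\qquad∎$$
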